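# Greedy Minimization of M-convex Functions: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Goemans, Harks, Peis, and Zenklusen (2015) proved that one greedy pass of $n$ steps minimizes any M-convex function of rank $n$ whose effective domain lies in the nonnegative orthant. This explains the $n$-step convergence of best responses in symmetric congestion games on extension-parallel networks, due to Fotakis (2010). We prove their theorem in a few lines from the exchange axiom alone. We also prove their converse directly: a function with a nonempty finite effective domain in the orthant is M-convex if every greedy run minimizes every linear perturbation of it. This proof needs neither polyhedral theory nor convex extensibility.

*Keywords:* Congestion games, best-response dynamics, M-convex function, greedy algorithm

## 1. Introduction

Best-response dynamics converge unusually fast in symmetric congestion games on extension-parallel networks. Fotakis [3] showed that one best response by each player suffices to reach a pure Nash equilibrium. Fujishige, Goemans, Harks, Peis, and Zenklusen [4] traced this to the M-convexity of the potential. Their main theorem [4, Theorem 5] states that one greedy pass minimizes any M-convex function with effective domain in the nonnegative orthant. They also proved a converse for convex-extensible functions [4, Theorem 6]. Both results extend work of Dress and Wenzel [2] on valuated matroids.

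We know of two routes to the main theorem. The proof in [4] is an induction over all M-convex functions of a given rank, and passes to a restricted and translated function. The other route first establishes Shioura's minimizer cut theorem [11] (see [7, Theorem 3.1] for a short proof). It then applies that theorem to successive restrictions of the function, in the manner of [12, 13].

The proof given here keeps the function fixed and needs no auxiliary theorem. It shows that some minimizer contains all the choices made so far. The ingredients are not new. This is the classical invariant of the matroid greedy algorithm, which Oki and Sakaue [9] also use for the incremental greedy algorithm on M$^\natural$-concave functions, and the exchange step is the one behind Shioura's theorem. The simplification comes from observing that this exchange can never undo an earlier choice, so that no restriction is needed to protect those choices.

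The saving is larger for the converse. The proof in [4] rests on the characterization of M-convex functions by the edge directions of their epigraphs. We instead derive the exchange axiom from a few explicit runs of the algorithm.

Sections 2 and 3 fix the notation. Section 4 verifies the exchange axiom for the potential, and Section 5 proves the main theorem and its converse. No proof relies on a cited result.

## 2. Congestion Games

A *symmetric congestion game* has players $1,\dots,n$, a finite set $A$ of resources, and a common nonempty strategy set $W\subseteq 2^A$. Each $a\in A$ has a nondecreasing cost function $c_a:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$.

We record a strategy configuration by the vector $x\in\mathbb Z^W_{\ge0}$, where $x(w)$ is the number of players choosing $w$. Write $x(S)=\sum_{w\in S}x(w)$ for $S\subseteq W$, and put $Q_a=\{w\in W\mid a\in w\}$. A player choosing $w$ pays $\sum_{a\in w}c_a(x(Q_a))$. Rosenthal's potential [10] is

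$$\Phi(x)=\sum_{a\in A}\ \sum_{k=1}^{x(Q_a)}c_a(k) \tag{1}$$

on $\Delta_n=\{x\in\mathbb Z^W_{\ge0}\mid x(W)=n\}$, and we set $\Phi=+\infty$ elsewhere.

When one player switches strategy, her cost and $\Phi$ change by the same amount. Her best responses are therefore the switches that minimize $\Phi$, and every configuration minimizing $\Phi$ is a pure Nash equilibrium.

## 3. M-convex Functions

Let $W$ be any finite nonempty set. We write $\chi_S$ for the characteristic vector of $S\subseteq W$ and $\chi_w$ for $\chi_{\{w\}}$. Vectors are compared componentwise. A function $f:\mathbb Z^W\to\mathbb R\cup\{+\infty\}$ with nonempty *effective domain* $\mathrm{dom}(f)=\{x\mid f(x)<+\infty\}$ is *M-convex* [6] if it satisfies the following axiom.

**(M-EXC)** For all $x,y\in\mathrm{dom}(f)$ and $u\in W$ with $x(u)>y(u)$, there is $v\in W$ with $x(v)<y(v)$ and

$$f(x)+f(y)\ \ge\ f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v). \tag{2}$$

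All vectors in $\mathrm{dom}(f)$ then have the same component sum, called the *rank* of $f$. Indeed, if $x(W)>y(W)$, then (M-EXC) would move $y$ closer to $x$ in $\ell_1$-distance indefinitely, within $\mathrm{dom}(f)$ and without changing $y(W)$. In particular, if $\mathrm{dom}(f)\subseteq\mathbb Z^W_{\ge0}$, then $\mathrm{dom}(f)$ is finite and $f$ has a minimizer.

## 4. Games on Extension-parallel Networks

*Extension-parallel networks* are the directed networks with a source and a sink that can be built from single arcs by two operations. An *extension* attaches one new arc in series at the source or at the sink. A *parallel join* identifies the sources, and also the sinks, of two disjoint networks. In this section the resources are the arcs of such a network, and $W$ is the set of all its source–sink paths.

**Theorem 1** (Fotakis [3]). *Consider a symmetric congestion game on an extension-parallel network. Starting from any configuration, let the $n$ players make one best response each, in any order. Then the resulting configuration is a pure Nash equilibrium.*

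This will follow from Theorem 3 and the next lemma, which is [4, Lemma 4]. The lemma is an instance of the M-convexity of laminar convex functions [1, 6], and we include the standard argument for completeness.

**Lemma 2.** *The potential $\Phi$ of such a game is M-convex.*

(Proof) Any two of the sets $Q_a$ are disjoint or nested. This follows by induction, since an extension adds the set of all paths to the family, and a parallel join unites two families on disjoint sets of paths. Add $W$ and all singletons to the family. Every non-singleton member is now partitioned by its *children*, the maximal members properly contained in it.

Let $x,y\in\Delta_n$, put $\delta=x-y$, and suppose $\delta(u)>0$. Since $\delta(W)=0$, there is a smallest member $S\ni u$ with $\delta(S)\le0$. The child of $S$ containing $u$ has positive $\delta$-value, so another child has negative value. Descend from that child through children of negative value to a singleton $\{v\}$. Then $\delta$ is positive on every member containing $u$ but not $v$, and negative on every member containing $v$ but not $u$.

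The exchange in (2) keeps both vectors in $\Delta_n$. For each arc $a$, it either leaves the loads $x(Q_a)$ and $y(Q_a)$ unchanged, or transfers one unit from the larger load $k$ to the smaller load $\ell<k$. Such a transfer changes $\Phi(x)+\Phi(y)$ by $c_a(\ell+1)-c_a(k)\le0$. □

## 5. The Greedy Algorithm

Let $f:\mathbb Z^W\to\mathbb R\cup\{+\infty\}$ have a nonempty effective domain contained in $\mathbb Z^W_{\ge0}$. We picture a vector $x$ as having $x(w)$ tokens at each $w\in W$. The algorithm of [4] lifts each token once and puts it down at a best position.

**Greedy Algorithm**

1. Take any $x_0\in\mathrm{dom}(f)$ and write $x_0=\chi_{\sigma(1)}+\dots+\chi_{\sigma(n)}$ in any order, where $n=x_0(W)$.
2. For $i=1,\dots,n$, take any $w_i\in W$ minimizing $f(x_{i-1}-\chi_{\sigma(i)}+\chi_{w_i})$, and put $x_i=x_{i-1}-\chi_{\sigma(i)}+\chi_{w_i}$.
3. Return $x_n$.

A *run* is an execution with any admissible choices in Steps 1 and 2. Each $x_i$ lies in $\mathrm{dom}(f)$, because $\sigma(i)$ is a candidate for $w_i$.

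**Theorem 3** ([4, Theorem 5]). *Let $f$ be M-convex of rank $n$ with $\mathrm{dom}(f)\subseteq\mathbb Z^W_{\ge0}$. Then every run returns a minimizer of $f$ after $n$ steps.*

(Proof) Put $b_i=\chi_{w_1}+\dots+\chi_{w_i}$. No token is moved twice, so $b_i\le x_i$ and $b_n=x_n$. We show that for each $i$ some minimizer $y$ satisfies $y\ge b_i$. This is clear for $b_0=0$.

Let $y\ge b_{i-1}$ be a minimizer. If $y\not\ge b_i$, then $y(w_i)<b_i(w_i)\le x_i(w_i)$. So (M-EXC) gives $v$ with $y(v)>x_i(v)\ge b_i(v)$ and

$$f(y+\chi_{w_i}-\chi_v)-f(y)\ \le\ f(x_i)-f(x_i-\chi_{w_i}+\chi_v)\ \le\ 0,$$

where the last inequality holds by the choice of $w_i$. Thus $y+\chi_{w_i}-\chi_v$ is a minimizer, and it is at least $b_i$ because $y(v)>b_i(v)$.

For $i=n$ we obtain a minimizer $y\ge x_n$. Both vectors have component sum $n$, so $y=x_n$. □

(Proof of Theorem 1) The $n$ best responses form a run on $\Phi$. By Lemma 2 and Theorem 3 they end at a minimizer of $\Phi$, which is an equilibrium. □

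**Remark 1.** The proof of Theorem 3 also applies to any finite sequence of greedy steps in which each token is lifted *at least* once. Number the tokens in the order of their last steps. Let $w_i$ be the final position of token $i$, and let $x_i$ be the vector just after its last step. Again $b_i\le x_i$ and $b_n=x_n$, and the rest is unchanged.

We now turn to the converse. For $d\in\mathbb R^W$ put $f^d(x)=f(x)+\sum_{w\in W}d(w)x(w)$. The following is [4, Theorem 6] without the hypothesis of convex extensibility.

**Theorem 4.** *Let $\mathrm{dom}(f)$ be a nonempty finite subset of $\mathbb Z^W_{\ge0}$. Then $f$ is M-convex if and only if*

**(G)** *for every $d\in\mathbb R^W$, every run on $f^d$ returns a minimizer of $f^d$.*

For $x\in\mathrm{dom}(f)$ and $s,t\in W$ define

$$\gamma_x(s,t)=f(x-\chi_s+\chi_t)-f(x)\ \in\mathbb R\cup\{+\infty\}.$$

Suppose that a run on $f^d$ is at $x$. We use two ways of processing tokens that have not yet been lifted. Both leave the run at $x$.

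- *Staying.* If $d(s)\le\gamma_x(s,t)+d(t)$ for all $t$, then the tokens at $s$ may be put back at $s$.
- *Rotating.* Suppose that $x(u)\ge1$ and that the set $R$ of minimizers of $t\mapsto\gamma_x(u,t)+d(t)$ contains $u$. List the positions of all tokens in $R$, with repetitions, as $u=s_1,s_2,\dots,s_k$. Move these tokens in turn: $s_1\to s_2,\ s_2\to s_3,\ \dots,\ s_k\to s_1$. Each move is greedy, because the vector left after lifting the token is always $x-\chi_u$.

The triangle inequality below is a familiar property of M-convex functions [6]. Here we obtain it from (G).

**Lemma 5.** *In the setting of Theorem 4, suppose that (G) holds and that $y$ minimizes $f$. Then $\gamma_y(r,t)\le\gamma_y(r,s)+\gamma_y(s,t)$ for all $r,s,t\in W$.*

(Proof) Note that $\gamma_y\ge0$. We may assume that $r\ne s$ and that the right-hand side is less than some real number $K$. Then $y(r)\ge1$. Put

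$$d(w)=-\min\{\gamma_y(r,w),K\},\qquad R=\{w\mid\gamma_y(r,w)\le K\},$$

and run the algorithm on $f^d$ from $y$. The tokens outside $R$ may stay, since $d$ takes its least value there and $\gamma_y\ge0$. The tokens in $R$ may then rotate, since $\gamma_y(r,\cdot)+d$ is zero on $R\ni r$ and positive elsewhere.

This run returns $y$, so $y$ minimizes $f^d$. Hence $-d(t)\le-d(s)+\gamma_y(s,t)$, that is,

$$\min\{\gamma_y(r,t),K\}\le\gamma_y(r,s)+\gamma_y(s,t).$$

The right-hand side is less than $K$, and the claim follows. □

(Proof of Theorem 4) Adding a linear function does not affect (2), so Theorem 3 gives the only-if part.

Assume (G). Call a vector *supported* if it minimizes some $f^d$. We first prove (M-EXC) for $x\in\mathrm{dom}(f)$, a supported $y$, and $u$ with $x(u)>y(u)$. After adding a linear function, we may assume that $y$ minimizes $f$. Put

$$p(w)=-\gamma_x(u,w),\qquad q(w)=\min\{\gamma_y(w,u),K\},\qquad R=\{w\mid q(w)\le p(w)\},$$

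where $p$ may take the value $-\infty$ and $K$ is a real number greater than $\max_w p(w)$. We have $u\in R$, since $p(u)=q(u)=0$. Every $v\in R$ satisfies $q(v)=\gamma_y(v,u)\le-\gamma_x(u,v)$, which is (2). As $x(u)>y(u)$, the required $v\in R$ with $x(v)<y(v)$ exists once we show

$$x(R)\le y(R). \tag{3}$$

Lemma 5 and $\gamma_y\ge0$ give

$$q(s)\le\gamma_y(s,t)+q(t)\qquad(s,t\in W). \tag{4}$$

Let $d=\max\{p,q\}$ componentwise. Choose $\varepsilon>0$ with $\varepsilon<q(w)-p(w)$ for all $w\notin R$, and put $e=d+\varepsilon\chi_R$. Consider two runs.

(a) Run on $f^d$ from $y$. We have $d\ge q$, with equality outside $R$, so by (4) the tokens outside $R$ may go first and stay. Completing the run gives a minimizer $y'$ of $f^d$ with $y'(R)\le y(R)$.

(b) Run on $f^e$ from $x$. The function $\gamma_x(u,\cdot)+e=e-p$ equals $\varepsilon$ on $R$ and is larger elsewhere, so the tokens in $R$ may go first and rotate. Completing the run gives a minimizer $x'$ of $f^e$ with $x'(R)\ge x(R)$.

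Adding $f^d(y')\le f^d(x')$ to $f^e(x')\le f^e(y')$ yields $x'(R)\le y'(R)$. This proves (3) and provides $v$.

The vector $y+\chi_u-\chi_v$ is again supported. Indeed, by (4) all tokens may stay in a run on $f^q$ from $y$, so $y$ minimizes $f^q$. Moreover,

$$f^q(y+\chi_u-\chi_v)-f^q(y)=\gamma_y(v,u)+q(u)-q(v)=0.$$

It remains to show that every $x\in\mathrm{dom}(f)$ is supported. A run on $f$ from $x$ returns a supported $y$ with $y(W)=x(W)$. As long as $y\ne x$, some $u$ has $x(u)>y(u)$. The argument above then replaces $y$ by a supported vector that has the same component sum and is closer to $x$ in $\ell_1$-distance. After finitely many replacements we reach $x$. □

**Remark 2.** Reading a linear perturbation off the exchange costs is in the spirit of Dress and Wenzel [2]. Run (a) expresses the gross substitutes property of Kelso and Crawford [5]: raising prices on $R$ does not lower demand outside $R$. For characterizations of M-convexity by gross substitutes and single improvement properties, see Murota and Tamura [8].

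## 6. Concluding Remarks

The correctness of the greedy algorithm needs at most one exchange per step, applied to the original function. The converse uses the freedom that the algorithm leaves in ordering the tokens and breaking ties. For that reason our argument does not cover the supplementary result [4, Theorem 7], which concerns arbitrary descent algorithms for convex-extensible functions. It would be interesting to have an equally direct proof of that result.
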